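\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\heat}{(\partial_t-\Delta)}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The defect of differentiable universality]{The defect of differentiable universality for Gaussian kernels with a Morse length scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the nonstationary Gaussian kernel of Gibbs on a convex open subset of $\R^m$, with a scalar length scale that is a smooth Morse function. For every $q$ we compute the codimension of the closure of its reproducing kernel Hilbert space in $C^q$. It is infinite if, at some regular level, relatively compact components of the sublevel and superlevel sets touch. Otherwise it is a sum over the critical points, whose terms count Dirichlet eigenvalues of an Ornstein--Uhlenbeck operator and polynomial solutions of the heat equation. This characterizes the $C^q$-universal kernels of the family. It also yields analytic universal kernels that solve every Hermite interpolation problem while their codimension in $C^q$ tends to infinity with $q$. As an application we obtain operator valued mixtures that are universal and projectively $C^\infty$-universal, but not $C^\infty$-universal.
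\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

A positive definite kernel is universal when its reproducing kernel Hilbert space (RKHS) approximates every continuous function on compact sets \cite{MXZ}. Collocation and learning from derivative data ask for more, namely that the derivatives up to some order $q$ be approximated as well. This is $C^q$-universality. It was studied for scalar kernels by Simon-Gabriel and Sch\"olkopf \cite{SG}, and for operator valued kernels by Guella \cite{Gu}, which is our starting point.

On the standard examples the order $q$ plays no role. A smooth translation invariant universal kernel is $C^q$-universal for all $q$, because an annihilating distribution can be mollified. For smooth, trace class valued scale mixtures of Gaussians, \cite[Theorem 4.12]{Gu} shows that strict positive definiteness is already enough, and that it can be tested on the scalar valued projections. It is natural to ask what derivatives demand once translation invariance is given up.

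We answer this question for the basic nonstationary model \cite{Gi,PS}, in which the Gaussian has a length scale $\ell(x)$ that depends on the point:
\begin{equation}\label{gibbs}
\left(\frac{2\ell(x)\ell(y)}{\ell(x)^2+\ell(y)^2}\right)^{m/2}\exp\left(-\frac{|x-y|^2}{\ell(x)^2+\ell(y)^2}\right).
\end{equation}
These kernels are known to be strictly positive definite \cite{DGST}. Universality results for Gaussians whose scale depends on a separate variable can be found in \cite{Gu2}. We know of no earlier result on approximation of derivatives by \eqref{gibbs}. Throughout, the domain is open and convex and $\ell$ is a scalar, smooth Morse function. Matrix valued length scales and degenerate critical points are not treated.

Our main result, Theorem \ref{main}, gives the exact codimension of the closure of the RKHS in $C^q$. Think of the graph of $\ell$ as a landscape that is slowly flooded. If a lake touches an island at a regular level, the codimension is infinite. If not, nothing is lost at order zero, but two obstructions appear with the derivatives:
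\begin{enumerate}
\item[$\circ$] For exceptional Hessians, all functions of the RKHS satisfy a linear relation among their derivatives at a critical point. On the line, these Hessians are given by the zeros of the Hermite polynomials.
\item[$\circ$] A critical point on the boundary of a lake costs one dimension for each eigenvalue below $q$ of an Ornstein--Uhlenbeck operator built from the Hessian. This happens for every Hessian once $q$ is large, and it need not be visible in any finite interpolation problem.
\end{enumerate}

The RKHS consists of solutions of the heat equation restricted to a hypersurface, just as the RKHS in \cite[Lemma 3.11]{Gu} consists of solutions of the Helmholtz equation restricted to a hyperplane. The critical points of $\ell$ are the points where this hypersurface is characteristic. That the Dirichlet problem has limited regularity at such points, with exponents given by a model eigenvalue problem, is an idea of Kondrat'ev \cite{Ko} and of Kohn and Nirenberg \cite{KN}. Our task is to show that each singular exponent accounts for exactly one missing dimension, and to find all the remaining ones. We also use Malgrange's division argument \cite{Ho}, the logarithmic convexity method of Agmon and Nirenberg \cite{AN}, and a discrete form of Levinson's asymptotic theorem \cite{Le}.

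Section \ref{defs} contains the definitions. Section \ref{res} states the codimension formula and gives examples. Section \ref{op} returns to the question of \cite{Gu} about scalar valued projections. All proofs are in Section \ref{proofs}, and the Appendix lists the classical results on which they rely.

\section{\textbf{Definitions}}\label{defs}

We fix a convex open set $U\subset\R^m$ and a positive Morse function $\tau\in C^\infty(U)$, that is, one whose Hessian is invertible at every critical point. With $G_t(x)=(4\pi t)^{-m/2}e^{-|x|^2/4t}$, put
\begin{equation}\label{kernel}
k_\tau(x,y):=G_{\tau(x)+\tau(y)}(x-y)=\int_{\R^m}G_{\tau(x)}(x-z)G_{\tau(y)}(y-z)\,dz .
\end{equation}
For $\tau=\ell^2/4$, the kernels \eqref{gibbs} and \eqref{kernel} differ by a factor $c(x)c(y)$ with $c$ smooth and positive. Such a factor does not change the following numbers.

\begin{defn}
Let $k$ be a smooth positive definite kernel on $U$, with RKHS $\cH_k$. A distribution with compact support in $U$ is \textbf{null} if it annihilates $\cH_k$. For $q\in\mathbb Z_+$, the \textbf{defect} $\delta_q(k)\in\mathbb Z_+\cup\{\infty\}$ is the dimension of the space of null distributions of order at most $q$.
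\end{defn}

Give $C^q(U)$ the topology of locally uniform convergence of the derivatives of order at most $q$. By the Hahn--Banach Theorem, $\delta_q(k)$ is the codimension of the closure of $\cH_k$ in $C^q(U)$. Following \cite{Gu}, we call $k$ \textbf{$C^q$-universal} if $\delta_q(k)=0$, \textbf{universal} if this holds for $q=0$, and \textbf{$C^\infty$-universal} if it holds for all $q$. For a kernel $K$ whose values are operators on a Hilbert space $\cH$, the same terms refer to density in $C^q(U,\cH)$. Such a kernel has a property \textbf{projectively} if all scalar kernels $K_v=\langle Kv,v\rangle_{\cH}$, $v\ne0$, have it.

\begin{defn}
A \textbf{lake} of level $s$ is a connected component of $\{\tau<s\}$ that is relatively compact in $U$. An \textbf{island} is defined in the same way from $\{\tau>s\}$.
\begin{enumerate}
\item[$\circ$] The function $\tau$ has a \textbf{closed shore} if there are a lake $L$ and an island $I$ of the same level with $\partial L\cap\partial I\ne\emptyset$ and $\nabla\tau\neq0$ on $\partial L\cup\partial I$.
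\item[$\circ$] A \textbf{rim point} is a critical point that lies on the boundary of a lake.
\end{enumerate}
\end{defn}

For a critical point $a$, let $Q_a(z)=\frac12\langle\nabla^2\tau(a)z,z\rangle$. Let $D_a$ be the set of all $z$ such that $Q_a(z)<-1$ and $a+rz$ belongs to a lake of level $\tau(a)$ for all small $r>0$. By the Morse Lemma, $D_a$ is a union of components of $\{Q_a<-1\}$ (there are at most two), and it is nonempty exactly when $a$ is a rim point. Let $d\gamma=G_1(z)dz$. The Ornstein--Uhlenbeck operator
$$\cO:=-2\Delta+z\cdot\nabla$$
with Dirichlet conditions on $D_a$ is self-adjoint and nonnegative in $L^2(D_a,\gamma)$. Its spectrum is discrete because $H^1(\gamma)$ embeds compactly in $L^2(\gamma)$.

\begin{defn}
For a rim point $a$, the eigenvalues of this operator, repeated by multiplicity, are $\nu_1(a)\le\nu_2(a)\le\cdots$, and $N_a(q):=\#\{j:\nu_j(a)<q\}$.
\end{defn}

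A function $h(y,t)$ is \textbf{caloric} if $\heat h=0$. Degrees of polynomials in $(y,t)$ are always parabolic, so $y^\alpha t^j$ has degree $|\alpha|+2j$.

\begin{defn}
Let $a$ be a critical point.
\begin{enumerate}
\item[$\circ$] $\cR^n_a$ is the space of homogeneous caloric polynomials of degree $n$ that vanish on the paraboloid $t=Q_a(y)$.
\item[$\circ$] $\cP^q_a$ is the space of caloric polynomials $p$ of degree at most $q$ such that $p(y,\tau(a+y)-\tau(a))=O(|y|^{q+1})$.
\item[$\circ$] The \textbf{local defect} is
$$d_q(a):=\begin{cases}N_a(q)+\dim\cR_a^q&\text{if $a$ is a rim point},\\ \dim\cP^q_a&\text{otherwise}.\end{cases}$$
\end{enumerate}
\end{defn}

\section{\textbf{Nonstationary Gaussian kernels}}\label{res}

\subsection{\textbf{Characterization}}

\begin{thm}\label{main}
Let $U\subset\R^m$ be open and convex, let $\tau\in C^\infty(U)$ be a positive Morse function and let $q\in\mathbb Z_+$. Then:
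\begin{enumerate}
\item[(i)] If $\tau$ has a closed shore, $\delta_q(k_\tau)=\infty$.
\item[(ii)] If $\tau$ has no closed shore,
$$\delta_q(k_\tau)=\sum_{\nabla\tau(a)=0}d_q(a).$$
\end{enumerate}
\end{thm}

The inequality in the definition of $N_a(q)$ is strict. An eigenvalue equal to $q$ costs nothing in $C^q$, unless it comes from a polynomial in $\cR_a^q$. Whether the defect vanishes depends only on the level sets of $\tau$ and on its Hessians at the critical points.

\begin{cor}\label{crit}
For $U$ and $\tau$ as in Theorem \ref{main}, the kernel $k_\tau$ is $C^q$-universal if and only if
\begin{enumerate}
\item[(i)] $\tau$ has no closed shore;
\item[(ii)] $\cR_a^n=\{0\}$ for every critical point $a$ and every $n\le q$;
\item[(iii)] $\nu_1(a)\ge q$ for every rim point $a$.
\end{enumerate}
\end{cor}

The space of $q$-jets at a point has dimension asymptotic to $q^m/m!$. A single rim point costs a fixed fraction of this number.

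\begin{cor}\label{weyl}
Let $a$ be a rim point, and let $\theta_a>0$ be the fraction of the unit sphere occupied by the cone over $D_a$. Then $N_a(q)\sim\theta_aq^m/m!$ as $q\to\infty$. In particular, $k_\tau$ is not $C^\infty$-universal.
\end{cor}

\subsection{\textbf{Two examples}}

The first example isolates the local obstruction. Here $He_n$ is the Hermite polynomial for the weight $e^{-x^2/2}$.

\begin{ex}\label{hermite}
Let $m=1$ and suppose that the only critical point $a$ of $\tau$ is a nondegenerate maximum. Then $k_\tau$ is $C^q$-universal if and only if
$$He_n(|\tau''(a)|^{-1/2})\ne0\quad\text{for all } n\le q.$$
If $q\geq1$ and $|\tau''(a)|^{-1/2}$ is the largest zero of $He_{q+1}$, the kernel is $C^q$-universal but not $C^{q+1}$-universal.
\end{ex}

The second example shows that the other obstruction cannot be removed by tuning a parameter. Recall that every Hermite interpolation problem is solvable in $\cH_k$ exactly when no nonzero null distribution has finite support.

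\begin{ex}\label{cubic}
On $U=\R^2$ let $\tau(x)=b\exp(x_1^3-3x_1+x_2^2)$, with $b>0$. Then:
\begin{enumerate}
\item[(i)] For every $b$, $k_\tau$ is $C^1$-universal and $\delta_q(k_\tau)\sim q^2/6$ as $q\to\infty$.
\item[(ii)] For all large $b$, $k_\tau$ is not $C^2$-universal.
\item[(iii)] For all but countably many $b$, every Hermite interpolation problem, of any order, is solvable in $\cH_{k_\tau}$.
\end{enumerate}
\end{ex}

\section{\textbf{Operator valued mixtures}}\label{op}

Let $\cH$ be a separable Hilbert space and let $\Lambda$ be a nonnegative operator valued measure on $[1,2]$ whose total mass is of trace class. Consider
\begin{equation}\label{mix}
K(x,y)=\int_{[1,2]}k_{b\tau}(x,y)\,d\Lambda(b).
\end{equation}
With a constant in place of $\tau$, these kernels are covered by \cite[Theorems 3.9 and 4.12]{Gu}. In that case universality, $C^\infty$-universality and their projective versions are all equivalent. One rim point destroys this equivalence, and it does so only at the level of derivatives.

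\begin{thm}\label{opthm}
Let $U$ and $\tau$ be as in Theorem \ref{main}, and assume that $\tau$ has a rim point and no closed shore. Then:
\begin{enumerate}
\item[(i)] A kernel of the form \eqref{mix} is universal if and only if it is projectively universal.
\item[(ii)] For some $\cH$ and $\Lambda$, the kernel \eqref{mix} is universal and projectively $C^\infty$-universal, but not $C^\infty$-universal.
\end{enumerate}
\end{thm}

\section{\textbf{Proofs}}\label{proofs}

\subsection{\textbf{Section \ref{res}}}

Since $k_\tau$ is real, we work with real functions and distributions. Let $\Gamma\subset\R^{m+1}$ be the graph of $\tau$, and write $H|_\Gamma(x):=H(x,\tau(x))$. By \eqref{kernel},
$$\cH_{k_\tau}=\{h|_\Gamma:\ h(\cdot,t)=G_t*g,\ g\in L^2(\R^m)\}.$$
We set $G(y,t)=G_t(y)$ for $t>0$ and $G=0$ for $t\le0$. If $L$ is a finite union of lakes of level $s$, we put
$$L_t:=L\cap\{\tau<t\},\qquad \cW(L):=\{(y,t):y\in L,\ \tau(y)<t<s\}.$$
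By the Morse Lemma, a compact subset of $U$ meets only finitely many components of $\{\tau\ne s\}$. Whenever we work at one critical point $a$, we translate $(a,\tau(a))$ to the origin and write $Q=Q_a$ and $\varrho=(|y|^2+|t|)^{1/2}$. The labels (A1)--(A5) refer to the Appendix.

We need five lemmas. The first attaches a heat potential to each null distribution.

\begin{lem}\label{pot}
Let $\eta$ be a distribution supported in a compact convex set $E\subset U$. Then $\eta$ is null if and only if there is a compactly supported distribution $u$ on $\R^{m+1}$ such that
\begin{equation}\label{green}
\eta(H|_\Gamma)=\langle u,\heat H\rangle,\qquad H\in C^\infty(\R^{m+1}).
\end{equation}
In that case $\langle u,\varphi\rangle=\eta((G*\varphi)|_\Gamma)$ for all test functions $\varphi$, and:
\begin{enumerate}
\item[(i)] $\supp u\subset E\times\R$. Off $\Gamma$, $u$ is smooth and $u_t=-\Delta u$. Moreover, $u(\cdot,t)$ vanishes on every component of $\{\tau\neq t\}$ that is not contained in $E$.
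\item[(ii)] If $\nabla\tau(x)\ne0$ and $u$ is supported in $\Gamma$ near $(x,\tau(x))$, then $u=0$ near that point.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tilde\eta(H)=\eta(H|_\Gamma)$. By Plancherel's Theorem, $\eta$ is null if and only if $\tilde\eta$ annihilates $e^{i\xi\cdot y-t\,\xi\cdot\xi}$ for all real $\xi$, and hence for all complex $\xi$. So \eqref{green} implies that $\eta$ is null. Conversely, if $\eta$ is null, the entire function $(\xi,\lambda)\mapsto\tilde\eta(e^{i\xi\cdot y+\lambda t})$ vanishes on the graph $\lambda=-\xi\cdot\xi$, so it is divisible by $\lambda+\xi\cdot\xi$. Then (A1) gives $u$ and the bound on its support. The formula for $u$ is \eqref{green} with $H=G*\varphi$. The rest of (i) holds because solutions of $u_t=-\Delta u$ are smooth, and analytic in $y$.

For (ii), use the coordinates $y$ and $w=t-\tau(y)$. Locally $u=\sum_{j\le n}u_j(y)\otimes\delta^{(j)}(w)$. The coefficient of $\delta^{(n+2)}(w)$ in $(\partial_t+\Delta)u$ is $|\nabla\tau|^2u_n$. Since $(\partial_t+\Delta)u=-\eta\otimes\delta(w)$, we get $u_n=0$, and then $u=0$ by induction.
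\end{proof}

\begin{lem}\label{poly}
Let $a$ be a critical point.
\begin{enumerate}
\item[(i)] The null distributions of order at most $q$ supported at $a$ form a space of dimension $\dim\cP_a^q$. They annihilate $h|_\Gamma$ for every $h$ that is caloric near $(a,\tau(a))$.
\item[(ii)] $\cP_a^q=\{0\}$ if and only if $\cR^n_a=\{0\}$ for all $n\le q$.
\item[(iii)] If $a$ is a rim point, then $\cP^q_a=\cR^q_a\oplus\operatorname{span}(p_1,\dots,p_d)$, where the lowest homogeneous part $p_i^0$ of $p_i$ has degree $n_i<q$, and the functions $\phi_i=p_i^0(\cdot,-1)|_{D_a}$ are linearly independent Dirichlet eigenfunctions of $\cO$ with eigenvalues $n_i$. In particular, $d_q(a)-\dim\cP_a^q=N_a(q)-d\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T$ send a caloric polynomial $p$ of degree at most $q$ to the $q$-jet of $p|_\Gamma$ at $a$. Its kernel is $\cP^q_a$. Its domain and target have the same dimension, since $p(\cdot,0)$ is arbitrary and determines $p$. If $h$ is caloric near the origin, its Taylor polynomial $p$ of degree $q$ is caloric, and $(h-p)|_\Gamma=O(|y|^{q+1})$ because $\tau=O(|y|^2)$. So the $q$-jet of $h|_\Gamma$ lies in the range of $T$. By \eqref{green}, null distributions annihilate $p|_\Gamma$ for all caloric polynomials $p$. Hence the space in (i) is the annihilator of the range of $T$, which proves (i).

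With respect to the degree, $T$ is block triangular, with square diagonal blocks $p\mapsto p(y,Q(y))$. Their kernels are the spaces $\cR_a^n$, which proves (ii).

For (iii), take a basis of $\cP_a^q$ adapted to the filtration by the lowest degree. The lowest parts are then linearly independent, and those of degree $q$ form a basis of $\cR^q_a$. The other ones satisfy $p_i^0\in\cR_a^{n_i}$. This means that $\cO\phi_i=n_i\phi_i$ and that the polynomial $\phi_i$ vanishes on $\partial D_a$. A homogeneous polynomial of given degree is determined by its values on $D_a\times\{-1\}$, and different eigenspaces are independent. So the $\phi_i$ are independent.
\end{proof}

Next we show that, without closed shores, the potential lives in the lakes.

\begin{lem}\label{struct}
Assume that $\tau$ has no closed shore, and let $\eta$ be null, with $E$ and $u$ as in Lemma \ref{pot}. Let $(s',s)$ be an interval that contains no value $\tau(a)$ with $a\in E$ critical, and let $L$ be the union of the lakes of level $s$ contained in $E$. Then:
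\begin{enumerate}
\item[(i)] For $s'<t<s$, $u$ is a continuous function that vanishes on $\Gamma$ and is smooth up to $\Gamma$ from each side.
\item[(ii)] $u=0$ on $\{(y,t):t<\tau(y)\}$.
\item[(iii)] If $u=0$ for $t>s$, then $\supp u\cap\{t>s'\}$ is contained in the union of $\overline{\cW(L)}$ and the points $(a,s)$, where $a\in E$ is critical and $\tau(a)=s$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Fix $t_0\in(s',s)$ and $x\in E$ with $\tau(x)=t_0$. Two components of $\{\tau\ne t_0\}$ are adjacent to $x$. If one of them is not contained in $E$, it contains a path from a point near $x$ to $U\setminus E$. This path avoids $\{\tau=t\}$ for $t$ near $t_0$. By Lemma \ref{pot}(i), $u$ vanishes on that side of $\Gamma$ near $(x,t_0)$. Since there is no closed shore, this applies to at least one side. If it applies to both, $u=0$ near $(x,t_0)$ by Lemma \ref{pot}(ii).

It remains to study $u$ near $\overline V\times\{t_0\}$, where $V\subset E$ is a component of $\{\tau\ne t_0\}$. For $|t-t_0|<2\epsilon$, with $\epsilon$ small, $V$ extends to a smooth tube $(V_t)$ with lateral boundary in $\Gamma$. By the previous paragraph, near the tube $u$ is supported in its closure.

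Let $\varphi$ be a test function supported near the tube and in $|t-t_0|<\epsilon$. Solve $\heat h=\varphi$ in the tube, with zero initial and lateral data. Extend $h$ to a smooth function that is supported near the tube and vanishes for $t\le t_0-\epsilon$. Let $\chi(t)$ be smooth, equal to $1$ for $t\le t_0+\frac43\epsilon$ and to $0$ for $t\ge t_0+\frac53\epsilon$. Then $(\chi h)|_\Gamma=0$, so \eqref{green} and (A2) give
$$\langle u,\varphi\rangle=-\langle u,\chi'h\rangle.$$
By (A2) the right side does not depend on the extension. By parabolic smoothing it is therefore bounded by $C\|h(\cdot,t_0+\epsilon)\|_{L^2(V_{t_0+\epsilon})}$. Thus it equals $\int g\,h(\cdot,t_0+\epsilon)$ for a fixed $g\in L^2(V_{t_0+\epsilon})$. This is the integral of $v\varphi$ over the tube, where $v_t=-\Delta v$, $v$ has zero lateral values and $v(\cdot,t_0+\epsilon)=g$. So $u$ is $v$ extended by zero, which proves (i).

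(ii) Finitely many intervals as above, together with their endpoints, cover the time support of $u$. Arguing upwards, assume (ii) for $t<s'$, and hence by continuity for $t\le s'$. On $(s',s)$ let
$$A(t)=\int_{\tau>t}u^2dy,\qquad B(t)=\int_{\tau>t}|\nabla u|^2dy=-\int_{\tau>t}u\Delta u\,dy.$$
The boundary of $\{\tau>t\}$ has outward velocity $-1/|\nabla\tau|$, so $u_t=\partial_nu/|\nabla\tau|$ on it. Therefore $A'=2B$ and
$$B'=2\int_{\tau>t}(\Delta u)^2dy+\int_{\tau=t}\frac{(\partial_nu)^2}{|\nabla\tau|}\,dS .$$
By the Cauchy--Schwarz inequality $AB'\ge2B^2$, so $\log A$ is convex where $A>0$. Suppose $A(t_1)>0$. Then on $(s',t_1)$ the function $A$ has a positive lower bound and $B\le B(t_1)$. The functions $\mathbf 1_{\{\tau>t\}}u(\cdot,t)$ are thus bounded in $H^1(\R^m)$ and supported in $E$, and they tend to $0$ pointwise as $t\downarrow s'$. By Rellich's Theorem $A(t)\to0$, a contradiction.

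(iii) Suppose that $u(\cdot,t_1)$ is not zero on a component $V$ of $\{\tau<t_1\}$, where $t_1\in(s',s)$. For $t\in[t_1,s)$, let $V_t\supset V$ be the component of $\{\tau<t\}$. If $V_t\subset E$, then near that time $V_t$ moves smoothly and $\int_{V_t}u^2dy$ is nondecreasing. If the integral is positive, then $V_t\subset E$ by Lemma \ref{pot}(i). Since $V_t=\bigcup_{t'<t}V_{t'}$, a continuity argument gives $V_t\subset E$ for all $t<s$. Hence $V\subset L$.

So outside $\overline{\cW(L)}$, and for $t>s'$, the support of $u$ lies in $\{t=s\}$. It lies in $\Gamma$ because $u$ is smooth elsewhere, and Lemma \ref{pot}(ii) leaves only the critical points.
\end{proof}

The order of $\eta$ limits the singularity of $u$ at a critical point. The little $o$ in the next lemma is what settles the case of an eigenvalue equal to $q$.

\begin{lem}\label{scale}
Let the origin be a critical point, with $\tau(0)=0$. Let $\eta$ be null of order at most $q$, and assume that $u=0$ on $\{t>0\}$ and on $\{t<\tau(y)\}$. Then, uniformly for test functions $\varphi$ supported in a fixed compact subset of $\R^{m+1}\setminus\{0\}$,
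$$|\langle u,\varphi(y/r,t/r^2)\rangle|\le o(r^{2-q})\|\varphi\|_{C^q},\qquad r\to0.$$
\end{lem}

\begin{proof}
Write $\eta(f)=\sum_{|\alpha|\le q}\int\partial^\alpha f\,d\mu_\alpha$, with finite measures $\mu_\alpha$ of compact support in $U$. Let $\Psi=\chi(t)\,(G*\varphi)$, where $\chi=1$ for $t\le1$ and $\chi=0$ for $t\ge2$. Put $\tau_r(z)=\tau(rz)/r^2$, $\tau_0=Q$ and $\psi_r(z)=\Psi(z,\tau_r(z))$. Since $\eta$ is supported in $\{\tau\le0\}$,
$$r^{q-2}\langle u,\varphi(y/r,t/r^2)\rangle=\sum_{|\alpha|\le q}r^{q-|\alpha|}\int(\partial^\alpha\psi_r)(x/r)\,d\mu_\alpha(x).$$
The derivatives of $\Psi$ decay rapidly in $z$. Those of $\tau_r$ of positive order are $O(1+|z|)$, as long as $r\le 1$ and $rz$ stays in a compact subset of $U$. So $|\partial^\alpha\psi_r(z)|\le C\|\varphi\|_{C^q}(1+|z|)^{-1}$ there. By dominated convergence, the right side equals
$$\sum_{|\alpha|=q}\mu_\alpha(\{0\})\,\partial^\alpha\psi_0(0)+o(1)\|\varphi\|_{C^q}.$$
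The main term is $\int u_0\varphi$, where $u_0$ is a linear combination of derivatives of $G(-y,-t)$. If $\varphi$ is supported in $\{t<Q(y)\}$, the left side vanishes for small $r$. Hence $u_0$ vanishes on a nonempty open subset of $\{t<0\}$, and by analyticity on all of $\{t<0\}$. It also vanishes for $t>0$ and is smooth off the origin. So the main term is zero.
\end{proof}

We now compare the heat flow in a lake with the semigroup of $\cO$. Let the origin be a critical point on the boundary of a finite union $L$ of lakes of level $0$. Let $D\subset D_0$ be the set of $z$ with $Q(z)<-1$ and $rz\in L$ for all small $r>0$. Until the end of the proof of Theorem \ref{main}, $\|\cdot\|$ is the norm of $L^2(\R^m,\gamma)$, and $\Pi$ is the orthogonal projection onto the span of the Dirichlet eigenfunctions of $\cO$ on $D$ with eigenvalue less than $q$. For a function $h$ on $\cW(L)$, put
$$v_r[h](z):=\begin{cases}h(rz,-r^2)&\text{if } rz\in L_{-r^2},\\0&\text{otherwise}.\end{cases}$$
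If $p$ is a polynomial whose lowest part $p^0$ has degree $n$, dominated convergence gives
\begin{equation}\label{lead}
r^{-n}v_r[p]\to\mathbf 1_D\,p^0(\cdot,-1)\neq0\qquad\text{in }L^2(\gamma)\text{ as }r\to0.
\end{equation}

\begin{lem}\label{dich}
Let $\beta\le q$ be such that no eigenvalue of $\cO$ on $D$ lies in $[\beta,q)$. There is a constant $C$ such that the following holds for all small $r$. Let $h$ be continuous on $\overline{\cW(L)}\cap\{-r^2\le t<0\}$ and caloric in its interior. Suppose that $|h|\le\epsilon|y|^q+\epsilon'|y|^{q+1}$ on the part of this set that lies in $\Gamma$, with $\epsilon=0$ if $\beta=q$. Put
$$x_j=2^{\beta j}v_{2^{-j}r}[h],\qquad F=C(\epsilon r^q+\epsilon'r^{q+1}).$$
Then, for every $n$,
\begin{align}
\max_{j\le n}\|x_j\|&\le2\|x_0\|+2\|\Pi x_n\|+3F,\label{d1}\\
\|\Pi x_0\|&\le\tfrac18\|x_0\|+2\|\Pi x_n\|+2F.\label{d2}
\end{align}
\end{lem}

\begin{proof}
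Let $X$ be the Brownian motion with generator $\Delta$ started at $0$. Both $X_1$ and $X_4/2$ have law $\gamma$, and their correlation is $1/2$. For $\rho>0$ and small $\delta\in\R$, consider the events
\begin{align*}
\mathcal E_\rho&=\{\rho X_\sigma\in L_{-\rho^2\sigma}\text{ for all }\sigma\in[1,4]\},\\
\mathcal F_\delta&=\{X_\sigma\in\sqrt{\sigma-\delta}\,D\text{ for all }\sigma\in[1,4]\}.
\end{align*}
Let $S_\rho v(z)=\mathbb E[v(X_4/2)\mathbf 1_{\mathcal E_\rho}\mid X_1=z]$, and define $S$ in the same way from $\mathcal F_0$. The process $e^{-\sigma/2}X_{e^\sigma}$ is the stationary diffusion with generator $-\cO/2$. Hence $S=2^{-\cO}$ on $L^2(D,\gamma)$, and $S=0$ on its orthogonal complement. We claim that
\begin{equation}\label{close}
\|S_\rho-S\|\le C\rho^{1/8}.
\end{equation}

Outside an event of probability $O(\rho)$ we have $\max_{\sigma\le4}|X_\sigma|\le\rho^{-1/6}$. For $|z|\le\rho^{-1/6}$ and $0<\rho'\le\rho$,
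$$|\tau(\rho'z)/\rho'^2-Q(z)|\le\delta:=C\rho^{1/2}.$$
If moreover $Q(z)<-1/2$, the segment $(0,\rho z]$ lies in $\{\tau<0\}$. So $\rho z\in L$ exactly when $z$ lies in the cone over $D$. It follows that, outside the exceptional event, both $\mathcal E_\rho$ and $\mathcal F_0$ lie between $\mathcal F_{-\delta}$ and $\mathcal F_\delta$.

For small $\delta$ of either sign, the laws of $(X_\sigma)_{\sigma\ge1}$ and $(X_{\sigma-\delta})_{\sigma\ge1}$ differ in total variation by at most $\|G_1-G_{1-\delta}\|_{L^1}=O(|\delta|)$. So, by the Spectral Theorem,
$$\mathbb P(\mathcal F_\delta)=\Big\langle\Big(\frac{4-\delta}{1-\delta}\Big)^{-\cO/2}\mathbf 1_D,\mathbf 1_D\Big\rangle+O(|\delta|)=\mathbb P(\mathcal F_0)+O(|\delta|).$$
Thus $\mathbb P(\mathcal E_\rho\triangle\mathcal F_0)\le C\rho^{1/2}$. H\"older's inequality and (A4) now give
\begin{align*}
|\langle(S_\rho-S)v,w\rangle|&\le\big(\mathbb E|v(X_4/2)w(X_1)|^{4/3}\big)^{3/4}\,\mathbb P(\mathcal E_\rho\triangle\mathcal F_0)^{1/4}\\
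&\le C\rho^{1/8}\|v\|\|w\|,
\end{align*}
which is \eqref{close}.

For $\rho\le r/2$, the process $h(\rho X_\sigma,-\rho^2\sigma)$, $1\le\sigma\le4$, is a martingale until its argument leaves $\cW(L)$, which happens on $\Gamma$. By optional stopping,
$$v_\rho[h]=S_\rho v_{2\rho}[h]+e_\rho,\qquad\|e_\rho\|\le C(\epsilon\rho^q+\epsilon'\rho^{q+1}).$$
Write $x_{j+1}=2^\beta Sx_j+g_j$ and $M=\max_{j\le n}\|x_j\|$. By \eqref{close}, for small $r$ and a suitable constant in $F$,
$$\Sigma:=\sum_{j<n}\|g_j\|\le M/10+F.$$
The operator $2^\beta S$ commutes with $\Pi$, is a contraction on the kernel of $\Pi$, and has a contractive inverse on its range. Hence, for $j\le n$,
$$\|(1-\Pi)x_j\|\le\|x_0\|+\Sigma,\qquad\|\Pi x_j\|\le\|\Pi x_n\|+\Sigma.$$
Adding these gives $M\le\frac54(\|x_0\|+\|\Pi x_n\|+2F)$, and so \eqref{d1}. Inserting this bound in the second inequality, with $j=0$, gives \eqref{d2}.
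\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}(i)}]
Let $L$ and $I$ form a closed shore of level $s$, and let $x_0\in\partial L\cap\partial I$. The interior $V$ of $\overline L\cup\overline I$ is a smooth connected domain that contains $x_0$. For small $\epsilon$ it extends to a smooth tube $(V_t)_{|t-s|\le2\epsilon}$ with lateral boundary in $\Gamma$. We may assume that a fixed ball $\omega$, with closure in $L_{s-2\epsilon}$, lies in every $V_t$, and that the compact set
$$A=\overline{L_{s-\epsilon}}\cup\bigcup_{|t-s|\le2\epsilon}\partial V_t$$
does not contain $x_0$.

Let $f=h|_\Gamma\in\cH_{k_\tau}$ and $M=\sup_A|f|$. The maximum principle in $\cW(L)\cap\{t\le s-\epsilon\}$ gives $|h|\le M$ on $\omega\times(s-2\epsilon,s-\epsilon)$. In the tube write $h=h_1+h_2$, where $h_1$ is caloric, has the lateral values of $h$ and satisfies $|h_1|\le M$. Observability (A3) gives $\|h_2(\cdot,s-\epsilon)\|_{L^2}\le CM$. By smoothing, $|h|\le CM$ near $(x_0,s)$.

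So there is a ball $B$ around $x_0$, disjoint from $A$, such that $\sup_B|f|\le C\sup_A|f|$ for all $f$ in the closure of $\cH_{k_\tau}$. This closure meets $C_c^\infty(B)$ only in $0$, so it has infinite codimension.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}(ii), lower bound}]
Fix a finite set $\mathcal A$ of critical points. At each rim point $a\in\mathcal A$ we use Lemma \ref{dich} with $L$ the union of all lakes of level $\tau(a)$ adjacent to $a$, so that $D=D_a$. Let $p_i,n_i,\phi_i$ be as in Lemma \ref{poly}(iii). By approximating the orthogonal complement of the $\phi_i$ in the range of $\Pi$, choose a space $Y_a\subset C_c^\infty(D_a)$ of dimension $d_q(a)-\dim\cP_a^q$ such that the sum $Z_a=Y_a\oplus\operatorname{span}(\phi_i)$ is direct and
\begin{equation}\label{cone}
\|\Pi\zeta\|\ge\tfrac12\|\zeta\|,\qquad\zeta\in Z_a.
\end{equation}
At the other points of $\mathcal A$ put $Y_a=\{0\}$.

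Let $r$ be small and $g=(g_a)\in\prod_{a\in\mathcal A}Y_a$. Let $H_a$ be zero for $t<\tau(a)-r^2$, and from that time on let it be the heat flow in $\R^m$ of $g_a((\cdot-a)/r)$. It is smooth and caloric off the support of this initial datum, which is disjoint from $\Gamma$. So $H=\sum H_a$ defines a smooth function $f_g=H|_\Gamma$.

We claim that, if $r$ is small enough, $f_g$ lies in the $C^q$ closure of $\cH_{k_\tau}$ only when $g=0$. This is sufficient. Indeed, the distributions of Lemma \ref{poly}(i) annihilate that closure and all the $f_g$, so the claim gives
$$\delta_q(k_\tau)\ge\sum_{a\in\mathcal A}(\dim Y_a+\dim\cP_a^q)=\sum_{a\in\mathcal A}d_q(a).$$

Suppose that $g\ne0$ and that functions $h_l|_\Gamma\in\cH_{k_\tau}$ converge to $f_g$ in $C^q(U)$. Among the points with $g_a\ne0$ consider those of lowest level, and among these choose $a$ with $\|g_a\|$ largest. Normalize $\|g_a\|=1$ and move $(a,\tau(a))$ to the origin. For small $r$, only points of level $0$ contribute to $H$ on $\{t\le0\}$.

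The $q$-jet of $(H-h_l)|_\Gamma$ at the origin tends to $0$. Using a right inverse of the map $T$ of Lemma \ref{poly} on its range, we can write the Taylor polynomial of degree $q$ of $H-h_l$ as
$$\pi_l+\sum_ic_{l,i}p_i+(\text{an element of }\cR^q_a),$$
with $\pi_l$ caloric and $\pi_l\to0$. Put $w_l=H-h_l-\pi_l-\sum_ic_{l,i}p_i$. Then $w_l=O(\varrho^q)$ for each $l$. The function $(H-h_l-\pi_l)|_\Gamma$ has zero $q$-jet at the origin and tends to $0$ in $C^q$. Hence, on $\Gamma$ over $\overline L$,
$$|w_l|\le\epsilon_l|y|^q+C\sum_i|c_{l,i}|\,|y|^{q+1},\qquad\epsilon_l\to0.$$
Apply \eqref{d2} with some $\beta<q$. Since $w_l=O(\varrho^q)$, we have $x_n\to0$, and so
\begin{equation}\label{stable}
\|\Pi v_r[w_l]\|\le\tfrac18\|v_r[w_l]\|+C\epsilon_l+Cr^{q+1}\sum_i|c_{l,i}|.
\end{equation}

We now compute $v_r[w_l]$. Since $f_g=0$ on $\overline{L_{-r^2}}$, the maximum principle gives $v_r[h_l]\to0$ as $l\to\infty$. Also $v_r[\pi_l]\to0$. The other points of level $0$ are at distance of order $1/r$ in the variable $z$, so $\|v_r[H]-g_a\|=O(e^{-c/r^2})$. Let
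$$\zeta_l=g_a-\sum_ic_{l,i}r^{n_i}\phi_i\in Z_a.$$
As the sum defining $Z_a$ is direct, $\|\zeta_l\|\ge c(1+\sum_i|c_{l,i}|r^{n_i})$. By \eqref{lead} and \eqref{stable},
$$\|\Pi\zeta_l\|\le\big(\tfrac18+\kappa(r)\big)\|\zeta_l\|+o(1),\qquad l\to\infty,$$
where $\kappa(r)\to0$ as $r\to0$, and $\kappa$ does not depend on $g$ or on the sequence $h_l$. Once $\kappa(r)<1/4$, this contradicts \eqref{cone}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}(ii), upper bound}]
It suffices to bound the dimension of the space $\mathcal N$ of null distributions of order at most $q$ that are supported in a fixed compact convex set $E\subset U$. Let $\mathcal N(s)$ be the subspace on which $u=0$ for $t>s$. It equals $\mathcal N$ for $s>\max_E\tau$ and $\{0\}$ for $s<\min_E\tau$. So it is enough to prove that, for $(s',s)$ as in Lemma \ref{struct},
\begin{equation}\label{graded}
\dim\mathcal N(s)/\mathcal N(s')\le\sum_{a\in\mathcal A}d_q(a),
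\end{equation}
where $\mathcal A$ is now the set of critical points of level $s$ in $E$. Take $L$ as in that lemma, put $\cW=\cW(L)$ and $\mathcal A'=\mathcal A\cap\partial L$, and fix $t_1\in(s',s)$. The sets $L_t$, $s'<t<s$, form a smooth tube. Let $\mathcal V$ be the space of caloric functions in $\cW\cap\{t>t_1\}$ with zero lateral values and initial value in $L^2(L_{t_1})$. We identify $\mathcal V$ with $L^2(L_{t_1})$.

\emph{Step 1: finitely many conditions remove the singular terms.} For $a\in\mathcal A'$, use Lemma \ref{dich} with $\beta=q$ and a fixed small $r$. Call a pair $(h,p)\in\mathcal V\times\cP_a^q$ \emph{matched} if the sequence $x_j$ attached to $h-p$ is bounded. The lemma applies because $h-p=O(|y|^{q+1})$ on $\Gamma$.

Consider a space of pairs of dimension $N_a(q)+1$, with any norm. For each $n$ it contains a unit vector with $\Pi x_n=0$. By \eqref{d1}, every limit point of these vectors is matched. So the matched pairs have codimension at most $N_a(q)$. By \eqref{lead}, $(0,p)$ is matched exactly when $p\in\cR_a^q$. Therefore the space $\mathcal V_a$ of those $h$ that are matched with some $p$ has codimension in $\mathcal V$ at most
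$$N_a(q)-(\dim\cP^q_a-\dim\cR^q_a)=d_q(a)-\dim\cP_a^q.$$

\emph{Step 2: pointwise bounds.} Let $(h,p)$ be matched at the origin, and put $w=h-p$ and $\rho=2^{-j}r$. For $(y,t)\in\cW$ with $|y|\le\rho$ and $-\rho^2/2\le t<0$, optional stopping gives
$$|w(y,t)|\le\int G_{1+t/\rho^2}(y/\rho-z)\,|v_\rho[w](z)|\,dz+C\rho^{q+1}.$$
By the Cauchy--Schwarz inequality the integral is at most $C\|v_\rho[w]\|$. So $w=O(\varrho^q)$.

Rescale a shell $\{\rho/4\le\varrho\le4\rho\}$ parabolically to unit size. There $\cW$ is bounded by the hypersurfaces $t=0$ and $t=\tau(\rho z)/\rho^2$. They are uniformly smooth and uniformly transversal, because $\nabla Q(z)\ne0$ for $z\neq0$. The lateral values of $w$ are $O(\rho^{q+1})$, together with all their rescaled derivatives. Local Schauder estimates then give
\begin{equation}\label{schauder}
|\partial_y^\alpha\partial_t^iw|\le C_{\alpha,i}\,\varrho^{\,q-|\alpha|-2i}.
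\end{equation}
Extend $w$ on each rescaled shell, and glue the extensions by a dyadic partition of unity. We may thus assume that $w$ is smooth and satisfies \eqref{schauder} in a punctured neighborhood of the origin. The same local estimates show that $h$ is smooth up to $t=s$ away from $\mathcal A'$.

\emph{Step 3: orthogonality.} Let $\eta\in\mathcal N(s)$ and $h\in\bigcap_{a\in\mathcal A'}\mathcal V_a$, with corresponding $p_a$ and $w_a$. By Green's formula, $J=\int_{L_t}uh\,dy$ does not depend on $t\in[t_1,s)$. We show that $J=0$.

Let $\vartheta(t)$ be smooth, equal to $0$ in a neighborhood of $(-\infty,t_1]$ and to $1$ in a neighborhood of $[s,\infty)$. Extend $\vartheta h$ from $\cW$ to a smooth function $H$ on $\R^{m+1}\setminus(\mathcal A'\times\{s\})$. Do it so that $H$ vanishes for $t\le t_1$ and near $(\mathcal A\setminus\mathcal A')\times\{s\}$, and equals $p_a+w_a$ near $(a,s)$ for $a\in\mathcal A'$.

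Let $\chi$ be smooth on $\R^{m+1}$, equal to $0$ near the origin and to $1$ outside a bounded set. In coordinates centered at $(a,s)$, put $\chi_{a,\rho}=\chi(y/\rho,t/\rho^2)$. Define $H_\rho\in C^\infty(\R^{m+1})$ by replacing $H$ with $p_a+\chi_{a,\rho}w_a$ near each of these points. Then
\begin{align*}
H_\rho|_\Gamma&=\sum_{a\in\mathcal A'}\big((1-\chi_{a,\rho})p_a\big)|_\Gamma&&\text{on }L,\\
\heat H_\rho&=\vartheta'h+\sum_{a\in\mathcal A'}[\partial_t-\Delta,\chi_{a,\rho}]w_a&&\text{on }\cW.
\end{align*}
By Lemma \ref{struct}(iii) and (A2), these expressions may be used on the two sides of \eqref{green}.

Since $p_a|_\Gamma=O(|y|^{q+1})$, the first expression has $C^q$ norm $O(\rho)$. So the left side of \eqref{green} tends to $0$. By \eqref{schauder}, each commutator has the form $\rho^{q-2}\varphi_\rho(y/\rho,t/\rho^2)$, where $\varphi_\rho$ is bounded in $C^q$ and supported in a fixed compact set that avoids the origin. By Lemmas \ref{struct}(ii) and \ref{scale}, its pairing with $u$ tends to $0$. Finally $\langle u,\vartheta'h\rangle=J$. Hence $J=0$.

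\emph{Step 4: counting.} By Steps 1 and 3, the linear map $\eta\mapsto u(\cdot,t_1)$ on $\mathcal N(s)$ has rank at most $\sum_{a\in\mathcal A'}(d_q(a)-\dim\cP_a^q)$. By Lemma \ref{poly}(iii), this sum does not decrease when $\mathcal A'$ is replaced by $\mathcal A$.

If $u(\cdot,t_1)=0$, uniqueness in both time directions (A3) gives $u=0$ for $s'<t<s$. By Lemma \ref{pot}, the part of $u$ in $\{t>s'\}$ is then a sum of distributions $u_a$ supported at the points $(a,s)$, $a\in\mathcal A$. Localizing \eqref{green}, we see that $u_a$ is the potential of the part $\eta_a$ of $\eta$ at $a$. Thus $\eta_a$ is null and has order at most $q$. By Lemma \ref{poly}(i), the tuple $(\eta_a)$ lies in a space of dimension $\sum_{a\in\mathcal A}\dim\cP_a^q$. If the tuple is zero, then $\eta\in\mathcal N(s')$. Adding the two bounds proves \eqref{graded}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{crit}}]
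By Lemma \ref{poly}(iii), $d_q(a)=0$ if and only if $\cP_a^q=\{0\}$ and, in case $a$ is a rim point, $N_a(q)=0$. Now apply Lemma \ref{poly}(ii) and Theorem \ref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{weyl}}]
Conjugation by $e^{-|z|^2/8}$ turns $\cO$ into $-2\Delta+|z|^2/8-m/2$. With $z=\sqrt q\,w$, the number $N_a(q)$ counts the Dirichlet eigenvalues below $1+m/(2q)$ of $-2q^{-2}\Delta+|w|^2/8$ on $q^{-1/2}D_a$. These domains increase to the cone over $D_a$. The set $\{2|\xi|^2+|w|^2/8<1\}$ has volume $(2\pi)^m/m!$, and the fraction $\theta_a$ of it lies over the cone. Domain monotonicity and (A5) give the asymptotics. The last claim follows from Theorem \ref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{hermite}}]
A lake contains a local minimum, so there are no lakes. Up to a factor, the only homogeneous caloric polynomial of degree $n$ is $(-2t)^{n/2}He_n(y/\sqrt{-2t})$. It vanishes on $t=\tau''(a)y^2/2$ exactly when $He_n(|\tau''(a)|^{-1/2})=0$. Apply Corollary \ref{crit}, and recall that the largest zero of $He_n$ increases strictly with $n$.
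\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{cubic}}]
The critical points are a minimum at $(1,0)$ and a saddle at $a=(-1,0)$. There is no local maximum, hence no island and no closed shore. At the minimum all spaces $\cR^n$ are zero by the maximum principle, so this point contributes nothing.

The set $\{\tau<\tau(a)\}=\{x_2^2<(x_1+1)^2(2-x_1)\}$ has a bounded component in $\{x_1>-1\}$ and an unbounded one in $\{x_1<-1\}$. Hence $a$ is a rim point and
$$D_a=\{z:z_1>0,\ be^2(z_2^2-3z_1^2)<-1\}.$$
As $b\to\infty$, these domains increase to a sector of angle $2\pi/3$. On the sector, the positive harmonic function $\operatorname{Re}(z_1+iz_2)^{3/2}$ is the ground state of $\cO$, with eigenvalue $3/2$. So $\nu_1(a)$ decreases to $3/2$. Also $\cR_a^0=\cR^1_a=\{0\}$, $\dim\cR_a^q\le q+1$ and $\theta_a=1/3$. Theorem \ref{main} and its corollaries give (i) and (ii).

For (iii), the determinant of $p\mapsto p(y,Q_a(y))$ in degree $n$ is a polynomial in $b$ that does not vanish at $b=0$. So all $\cR_a^n$ are zero except for countably many $b$. If a null $\eta$ has finite support, its potential solves $u_t=-\Delta u$ off a finite subset of $\Gamma$. By analyticity in $y$, the potential is supported in that set, and by Lemma \ref{pot}(ii) it is supported over critical points. The part of $\eta$ at each of these points is null, so $\eta=0$ by Lemma \ref{poly}.
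\end{proof}

\subsection{\textbf{Section \ref{op}}}

\begin{proof}[\textbf{Proof of Theorem \ref{opthm}}]
The functions $b\tau$ have the same lakes and islands as $\tau$. By Theorem \ref{main} with $q=0$, every $k_{b\tau}$ is universal. According to \cite[Theorem 3.7 and Lemma A.13]{Gu}, the integral of a bounded continuous family of universal kernels against a nonnegative measure of trace class mass is universal if and only if it is projectively universal. Applying this on each compact subset of $U$ gives (i).

For (ii), Corollary \ref{weyl} provides, for each $b\in[1,2]$, a nonzero null distribution $\eta_b$ of $k_{b\tau}$. For uncountably many $b$, these are supported in one compact set $A\subset U$ and belong to one Sobolev space $H^{-n}(\R^m)$, $n\in\mathbb N$. That space is separable. Passing to condensation points, we find a nonempty countable set $R$ of such $b$ with the following property: for $b\in R$, every neighborhood of $\eta_b$ contains $\eta_{b'}$ for infinitely many $b'\in R$. Let $\cH$ be the closed span of $\{\eta_b:b\in R\}$ in $H^{-n}$. Choose $c_b>0$ with $\sum_{b\in R}c_b\|\eta_b\|_{\cH}^2<\infty$, and put
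$$K(x,y)=\sum_{b\in R}c_b\,k_{b\tau}(x,y)\,\langle\cdot,\eta_b\rangle_{\cH}\,\eta_b .$$

If $v\in\cH$ is nonzero, then $\langle v,\eta_b\rangle_{\cH}\ne0$ for one $b\in R$, and hence for infinitely many. A null distribution $\eta$ of $K_v$ is null for each of these kernels $k_{b\tau}$, since $(\eta\otimes\overline\eta)(K_v)=0$ is a sum of nonnegative terms. For every $\xi$, the entire function $b\mapsto\eta(e^{i\xi\cdot x-b\tau(x)|\xi|^2})$ therefore has infinitely many zeros in $[1,2]$. So it vanishes at $b=0$, which gives $\eta=0$. Thus $K$ is projectively $C^\infty$-universal, and it is universal by (i).

Let $(e_i)$ be an orthonormal basis of $\cH$, and let $\psi\in C_c^\infty(U)$ equal $1$ near $A$. On distributions supported in $A$, the inclusion $H^{-n}\subset H^{-n-m}$ is Hilbert--Schmidt, so $\sum_i\|e_i\|^2_{H^{-n-m}}<\infty$. By the Cauchy--Schwarz inequality,
$$\Phi(F):=\sum_ie_i\big(\psi\,\langle F(\cdot),e_i\rangle_{\cH}\big)$$
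defines a continuous linear functional on $C^{n+m}(U,\cH)$. It satisfies $\Phi(fv)=v(f)$ for smooth scalar $f$ and $v\in\cH$. So $\Phi\neq0$, and $\Phi$ annihilates every function $K(\cdot,y)v$. Since $K$ is smooth, its RKHS embeds continuously in $C^{n+m}(U,\cH)$ \cite[Proposition 4.1]{Gu}. Hence $\Phi$ annihilates the whole RKHS, and $K$ is not $C^{n+m}$-universal.
\end{proof}

\appendix
\section{\textbf{Classical results used in the proofs}}

\begin{enumerate}
\item[(A1)] \cite[Theorem 7.3.2]{Ho} Let $f$ be a compactly supported distribution and $P\ne0$ a polynomial. The equation $P(D)u=f$ has a compactly supported solution if and only if $\hat f/P$ is entire. The solution is unique, and the supports of $u$ and $f$ have the same convex hull.

\item[(A2)] \cite[Theorem 2.3.3]{Ho} A compactly supported distribution annihilates every smooth function that vanishes to infinite order on its support. In particular, it annihilates a smooth function that vanishes on an open set whose closure contains the support.

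\item[(A3)] A \textbf{smooth tube} is a smoothly varying family $(V_t)$ of bounded smooth open sets. On a compact time interval, a time dependent diffeomorphism turns the heat equation in the tube into a uniformly parabolic equation with smooth coefficients in a cylinder. So existence, uniqueness, smoothing and local Schauder estimates hold for the Dirichlet problem \cite{LSU}, and so does backward uniqueness \cite{LM}. If the $V_t$, $0\le t\le T$, are connected and contain a fixed ball $\omega$, then caloric functions with zero lateral values satisfy the observability inequality \cite{FI}
$$\|h(\cdot,T)\|_{L^2(V_T)}\le C\|h\|_{L^2(\omega\times(0,T))}.$$

\item[(A4)] (Nelson \cite{Ne}) If $X$ and $Y$ are jointly Gaussian vectors, each with law $\gamma$, whose cross correlation matrix is $\frac12I$, then
$$\mathbb E|f(X)g(Y)|\le\|f\|_{L^{3/2}(\gamma)}\|g\|_{L^{3/2}(\gamma)}.$$

\item[(A5)] (Weyl's law, by Dirichlet--Neumann bracketing \cite[Section XIII.15]{RS}) Let $\Omega\subset\R^m$ be open, with boundary of measure zero. As $\hbar\to0$, the number of Dirichlet eigenvalues below $\lambda$ of $-2\hbar^2\Delta+|w|^2/8$ on $\Omega$ is
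$$(2\pi\hbar)^{-m}\big(\operatorname{vol}\{(w,\xi)\in\Omega\times\R^m:2|\xi|^2+|w|^2/8<\lambda\}+o(1)\big).$$
\end{enumerate}

\end{document}
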